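\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\title[Reconstruction from influence indexes]{Reconstructing pseudo-Boolean functions from influence indexes: generalized values and arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

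\begin{document}

\begin{abstract}
Marichal and Mathonet showed that the weighted Banzhaf influence index of $n$ independent variables is a linear map of rank between $2^{n-1}$ and $2^n-1$, and they found the weights for which each bound is attained. We remove the independence assumption. We first prove that every probabilistic generalized value with positive coefficients has rank at least $2^{n-1}$, with equality for $n\geqslant 3$ exactly when it is self-dual, whereas without positivity the least rank is of order $2^{n/2}$. We then show that, for any positive weight function, the least squares influences determine every function up to an additive constant if and only if no nonempty set of variables of even size is as likely to be all ones as all zeros. For $n\geqslant 3$ we describe all the positive weights of minimal rank and prove that the least gain in rank caused by an asymmetric marginal on $k<n$ variables is of order $2^{(n-k)/2}$. We also give an application to mixtures of Banzhaf indexes, such as the Shapley generalized value.
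\end{abstract}

\maketitle

\section{Introduction}

Let $N=\{1,\ldots,n\}$ and let $f\colon 2^N\to\R$ be a pseudo-Boolean function, that is, a cooperative game in which $f(\varnothing)$ need not be zero.\footnote{Subsets of $N$, also called coalitions, stand for their characteristic vectors. We write $T^c=N\setminus T$ and $f^c(T)=f(T^c)$. A coalition is \emph{even} or \emph{odd} according to its size.} The influence of a coalition $S$ on $f$ is commonly measured by a mean of its marginal contributions,
\begin{equation}\label{eq:gv}
G(f,S) ~=~ \sum_{T\subseteq S^c}p_T^S\,\big(f(T\cup S)-f(T)\big)\, ,
\end{equation}
where, for each $S$, the coefficients $p_T^S$ are nonnegative and add up to one. Such a mapping $G$ is a \emph{probabilistic generalized value} \cite{MarKojFuj07}. Uniform coefficients give the Banzhaf influence index $\Phi_{\mathrm{B}}$. Another well-studied instance is the Shapley generalized value \cite{FloMolTej19,KepSki25,MarKojFuj07}.

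A second way to measure influence was proposed by Marichal and Mathonet \cite{MarMat14}. Let $w$ be a \emph{weight}, by which we always mean a strictly positive probability distribution on $2^N$, and let $C$ be a random coalition with distribution $w$. If $f_{S,w}$ is the best $w$-weighted least squares approximation of $f$ by a function of the variables in $S$, set
\begin{equation}\label{eq:ls}
\Phi_w(f,S) ~=~ f_{S,w}(S)-f_{S,w}(\varnothing)\, .
\end{equation}
They studied this index when the events $(i\in C)$ are independent, with probabilities $\p=(p_1,\ldots,p_n)$. It is then called the \emph{weighted Banzhaf influence index} $\Phi_{\mathrm{B},\p}$, and it has the form (\ref{eq:gv}). For dependent variables it no longer has this form \cite[{\S}5.2]{MarMat14}.

It is natural to ask how much of $f$ can be recovered from its influences. This is measured by the rank $\rk(G)$ and the kernel $\ker(G)$ of the linear map $f\mapsto(G(f,S):S\subseteq N)$. Since constants have no influence, the rank is at most $2^n-1$. When this value is attained, $G$ determines every function up to an additive constant and we call it \emph{nondegenerate}. The reconstruction theorem of \cite[Propositions~4.2 and 4.4]{MarMat14} states that
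\begin{equation}\label{eq:MM}
\dim\ker(\Phi_{\mathrm{B},\p}) ~=~ \Big|\Big\{S\subseteq N: |S|\mbox{ even},~\prod_{i\in S}p_i=\prod_{i\in S}(1-p_i)\Big\}\Big|\, .
\end{equation}
Thus the rank is at least $2^{n-1}$, it equals $2^n-1$ for generic $\p$, and for $n\geqslant 3$ it equals $2^{n-1}$ only at $\p=(\frac12,\ldots,\frac12)$. The proof uses an orthonormal basis of product functions, which relies on independence. Kernels have also been studied for values of single players and for interaction transforms (see, e.g., \cite{FaiGra16,Fri26,KleWei85}). For the influences of coalitions, however, we know of no rank theorem that goes beyond (\ref{eq:MM}).

In this paper we treat both (\ref{eq:gv}) and (\ref{eq:ls}) without independence. In Section~\ref{sec:2} we prove that every probabilistic generalized value with positive coefficients has rank at least $2^{n-1}$ and that, for $n\geqslant 3$, equality holds exactly for the self-dual ones. These values depend on $3^n-2^{n+1}+1$ parameters instead of $n$. If zero coefficients are allowed, we find the least possible rank within a factor of $3$. In Section~\ref{sec:3} we show that, for every weight $w$, the index $\Phi_w$ has the same rank as a generalized value naturally associated with $w$. We give a necessary and sufficient condition for nondegeneracy and, for $n\geqslant 3$, we list all the weights of minimal rank. In Section~\ref{sec:4} we make this classification quantitative: for $n\geqslant 3$, an asymmetric marginal on $k<n$ variables raises the rank above $2^{n-1}$ by more than $\frac19\,2^{(n-k)/2}$, and this is optimal up to the constant. Finally, in Section~\ref{sec:5} we apply these results to the generalized values obtained from semivalues.

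\section{Ranks of generalized values}\label{sec:2}

In this section we determine the minimal rank in a class of indexes that contains both (\ref{eq:ls}) and the generalized values with positive coefficients. Denote by $\cP$ the family of nonempty proper subsets of $N$.

\begin{definition}
A \emph{contrast index} is a mapping $G$ such that $G(f,\varnothing)=0$ and
$$
G(f,S) ~=~ \sum_{T\subseteq S^c}\big(a_T^S\, f(T^c)-b_T^S\, f(T)\big)\, ,\qquad S\neq\varnothing\, ,
$$
where $(a_T^S)_T$ and $(b_T^S)_T$ are strictly positive probability distributions on $2^{S^c}$.
\end{definition}

Such an index compares a mean of $f$ over the coalitions containing $S$ with a mean over those disjoint from $S$.

\begin{theorem}\label{thm:contrast}
Every contrast index $G$ satisfies $\rk(G)\geqslant 2^{n-1}$. Equality holds if and only if there are numbers $\lambda_T>0$ $(T\in\cP)$ such that $\lambda_T\lambda_{T^c}=1$ and
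\begin{equation}\label{eq:lambda}
b_T^S ~=~ \lambda_T\, a_T^S\qquad\mbox{for all disjoint $S,T\in\cP$.}
\end{equation}
In this case, $f\in\ker(G)$ if and only if $f(N)=f(\varnothing)$ and
$$
f(T^c)-f(\varnothing) ~=~ \lambda_T\,\big(f(T)-f(\varnothing)\big)\, ,\qquad T\in\cP\, .
$$
\end{theorem}

\begin{proof}
For $S,R\in\cP$, let $\ell_S(R)$ be the coefficient of $f(R)$ in $G(f,S)$. It equals $a^S_{R^c}$ if $R\supseteq S$, it equals $-b_R^S$ if $R\subseteq S^c$, and it is zero otherwise. Let $W\subseteq\R^{\cP}$ be the span of the vectors $\ell_S$. The index $G$ vanishes on constants and $G(f,N)=f(N)-f(\varnothing)$. Hence $f\in\ker(G)$ if and only if $f(N)=f(\varnothing)$ and the restriction of $f-f(\varnothing)$ to $\cP$ is orthogonal to $W$. In particular, $\rk(G)=1+\dim W$.

Let $\cI\subseteq\cP$ be an intersecting family, i.e., one in which any two members meet. For $S,R\in\cI$ we have $\ell_S(R)=0$ unless $R\supseteq S$, and $\ell_S(S)>0$. Thus the matrix $(\ell_S(R))_{S,R\in\cI}$ is triangular and invertible. Taking $\cI=\{S\in\cP:1\in S\}$, we get $\dim W\geqslant 2^{n-1}-1$, which proves the inequality.

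Assume now that $\dim W=2^{n-1}-1$ and fix $T\in\cP$. We claim that $W$ contains a nonzero vector supported on $\{T,T^c\}$. The sets $T$ and $T^c\cup\{j\}$ $(j\in T)$ meet pairwise, so they belong to a maximal intersecting family of subsets of $N$. Such a family is closed under supersets and contains exactly one set from each complementary pair. Removing $N$ from it, we obtain an intersecting family $\cI\subseteq\cP$ of size $2^{n-1}-1$. By the previous paragraph, the restriction map $W\to\R^{\cI}$ is bijective. Note that $\cI$ contains neither $T^c$ nor any proper subset of $T$, and that it contains the family
$$
\cJ ~=~ \{S\in\cP: S\supseteq T\mbox{ or }S\supsetneq T^c\}\, .
$$
The restrictions to $\cI$ of the vectors $\ell_S$ $(S\in\cJ)$ are linearly independent and supported on $\cJ$, so they span $\R^{\cJ}$. The restriction of $\ell_{T^c}$ to $\cI$ is also supported on $\cJ$. By bijectivity, $\ell_{T^c}=\sum_{S\in\cJ}c_S\ell_S$ for some numbers $c_S$. Set
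$$
v ~=~ \ell_{T^c}-\sum_{S\in\cP,~S\supsetneq T^c}c_S\,\ell_S ~=~ \sum_{S\in\cP,~S\supseteq T}c_S\,\ell_S\, .
$$
If $v(R)\neq 0$, the first expression shows that $R\supseteq T^c$ or $R\subseteq T$, and the second that $R\supseteq T$ or $R\subseteq T^c$. Since $R\in\cP$, it follows that $R\in\{T,T^c\}$. Moreover, $v(T^c)=\ell_{T^c}(T^c)>0$. This proves the claim.

Choose one such vector for each of the $2^{n-1}-1$ complementary pairs. These vectors have disjoint supports, so they form a basis of $W$. Therefore, for fixed $T$, the pairs $(\ell_S(T),\ell_S(T^c))$ with $S\in\cP$ all lie on one line through the origin. For $S\subseteq T^c$ this pair is $(-b_T^S,a_T^S)$, so the ratio $\lambda_T=b_T^S/a_T^S$ does not depend on $S$. For $S=T$ the pair is $(a^T_{T^c},-b^T_{T^c})$, which gives $\lambda_T\lambda_{T^c}=1$.

Conversely, suppose that such numbers $\lambda_T$ exist and let $(e_T)_{T\in\cP}$ be the standard basis of $\R^{\cP}$. Then
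$$
\ell_S ~=~ \sum_{\varnothing\neq T\subseteq S^c}a_T^S\,(e_{T^c}-\lambda_Te_T)\, .
$$
The vectors $e_{T^c}-\lambda_Te_T$ span a space of dimension $2^{n-1}-1$, which must therefore be $W$. This gives both the rank and the kernel.
\end{proof}

To apply this theorem we use the following observation.

\begin{lemma}\label{lem:triangle}
Let $n\geqslant 3$. If positive numbers $\xi_T$ $(T\in\cP)$ satisfy $\xi_S\,\xi_T=1$ for all disjoint $S,T\in\cP$, then they are all equal to $1$.
\end{lemma}

\begin{proof}
The equations for three distinct singletons give $\xi_{\{i\}}^2=1$, so $\xi_{\{i\}}=1$ for every $i$. Each $T\in\cP$ is disjoint from some singleton.
\end{proof}

We say that a probabilistic generalized value is \emph{positive} if $p_T^S>0$ for all $S\neq\varnothing$ and $T\subseteq S^c$, and \emph{self-dual} if $p_T^S=p^S_{S^c\setminus T}$ for all such $S$ and $T$.

\begin{theorem}\label{thm:gv}
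Let $G$ be a positive probabilistic generalized value. Then $\rk(G)\geqslant 2^{n-1}$. If $G$ is self-dual, then $\rk(G)=2^{n-1}$ and $\ker(G)=\{f:f^c=f\}$. Conversely, if $n\geqslant 3$ and $\rk(G)=2^{n-1}$, then $G$ is self-dual.
\end{theorem}

\begin{proof}
The mapping $G$ is the contrast index with $b_T^S=p_T^S$ and $a_T^S=p^S_{S^c\setminus T}$. The first two assertions follow from Theorem~\ref{thm:contrast}, the second with $\lambda_T=1$.

Suppose that $\rk(G)=2^{n-1}$ and let $T,T'\in\cP$ be disjoint. If $T'=T^c$, then $\lambda_T\lambda_{T'}=1$. Otherwise, (\ref{eq:lambda}) with $S=(T\cup T')^c$ gives $p_T^S=\lambda_T\,p^S_{T'}$ and $p^S_{T'}=\lambda_{T'}\,p_T^S$, so again $\lambda_T\lambda_{T'}=1$. By Lemma~\ref{lem:triangle}, every $\lambda_T$ equals $1$. Hence $p_T^S=p^S_{S^c\setminus T}$ whenever $T\neq\varnothing$. The equation for $T=\varnothing$ is the same as that for $T=S^c$, and it is trivial if $S=N$.
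\end{proof}

\begin{proposition}
The nondegenerate values form an open dense subset of the positive probabilistic generalized values. Every integer in $[2^{n-1},2^n-1]$ is the rank of a positive probabilistic generalized value.
\end{proposition}

\begin{proof}
By (\ref{eq:MM}), $\Phi_{\mathrm{B},\p}$ is nondegenerate for $\p=(\frac13,\ldots,\frac13)$. Hence some minor of order $2^n-1$ is a nonzero polynomial function on the convex set of admissible coefficients, which proves the first assertion. Now pass from $\Phi_{\mathrm{B}}$ to this $\Phi_{\mathrm{B},\p}$ by replacing the coefficients of one coalition $S$ at a time. Each step changes the rank by at most one.
\end{proof}

The next result shows what happens when some coefficients are allowed to vanish.

\begin{theorem}\label{thm:zero}
Every probabilistic generalized value has rank at least $2^{(n-1)/2}$, and there is one whose rank is less than $3\cdot 2^{(n-1)/2}$.
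\end{theorem}

\begin{proof}
We use a standard leading term argument. Order the coalitions $T$ by the value of $\sum_{i\in T}2^i$, and call the last coalition in the support of a nonzero vector its leading set. Vectors with distinct leading sets are linearly independent.

For $S\ni 1$, let $T_S$ be the last coalition $T$ with $p_T^S\neq 0$, and consider the coefficient vector of $G(\,\cdot\,,S)$. Its restriction to the coalitions not containing $1$ has leading set $T_S$. Its restriction to those containing $1$ has leading set $T_S\cup S$. Therefore each of $T_S$ and $T_S\cup S$ takes at most $\rk(G)$ values. Since together they determine $S$, we get $\rk(G)^2\geqslant 2^{n-1}$.

For the second assertion, fix $A\subseteq N$ with $|A|=\lfloor n/2\rfloor$ and set $G(f,S)=f(A\cup S)-f(A\setminus S)$. This value involves $f$ only at the subsets and supersets of $A$. Its rank is thus less than $2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}\leqslant 3\cdot 2^{(n-1)/2}$.
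\end{proof}

\section{Influences defined by arbitrary weights}\label{sec:3}

We now fix a weight $w$ and set
$$
\alpha(S)=\Pr(C\supseteq S)\, ,\qquad \beta(S)=\Pr(C\cap S=\varnothing)\, ,\qquad d(S)=\beta(S)/\alpha(S)\, .
$$
The approximation $f_{S,w}$ is the conditional expectation of $f(C)$ given $C\cap S$. Hence
\begin{equation}\label{eq:cond}
\Phi_w(f,S) ~=~ E[f(C)\mid C\supseteq S]-E[f(C)\mid C\cap S=\varnothing]\, .
\end{equation}
For a singleton $S$, this is the \emph{effect} of H\"aggstr\"om, Kalai, and Mossel \cite{HagKalMos06}. The weight also defines the index
$$
\Psi_w(f,S) ~=~ E\big[f(C\cup S)-f(C\setminus S)\big]\, ,
$$
which is the positive probabilistic generalized value with $p_T^S=\Pr(C\setminus S=T)$. Under independence, both $\Phi_w$ and $\Psi_w$ reduce to $\Phi_{\mathrm{B},\p}$.

\begin{definition}
A coalition $S$ is \emph{balanced} if $\alpha(S)=\beta(S)$. We denote by $\cE$ the family of nonempty balanced even coalitions and by $\cU$ the family of all unbalanced coalitions.
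\end{definition}

Define operators $J$ and $L$ on set functions by
$$
(Jx)(S)=\sum_{T\subseteq S}(-1)^{|T|}\,x(T)\qquad\mbox{and}\qquad (Lx)(S)=d(S)\,x(S)-(Jx)(S)\, .
$$
For a set function $h$, write $\widehat h(S)=\sum_{T\supseteq S}h(T)$. The map $h\mapsto\widehat h$ is bijective by M\"obius inversion, and inclusion--exclusion gives
\begin{equation}\label{eq:J}
(J\widehat h)(S) ~=~ \sum_{T\subseteq S^c}h(T) ~=~ \widehat{h^c}(S)\, .
\end{equation}
In particular, $J^2=I$ and $\rk(I-J)=2^{n-1}$. Also, $\alpha=\widehat w$ and $\beta=J\alpha$, so that $L\alpha=0$.

The following lemma shows that, up to changes of bases, the two indexes are transposes of each other.

\begin{lemma}\label{lem:L}
For every weight $w$, we have $\rk(\Phi_w)=\rk(\Psi_w)=\rk(L)$.
\end{lemma}

\begin{proof}
Set $x=\widehat{wf}$. By (\ref{eq:cond}) and (\ref{eq:J}),
\begin{equation}\label{eq:PhiL}
\Phi_w(f,S) ~=~ \frac{x(S)}{\alpha(S)}-\frac{(Jx)(S)}{\beta(S)} ~=~ \frac{(Lx)(S)}{\beta(S)}\, .
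\end{equation}
Since $f\mapsto x$ is bijective, $\rk(\Phi_w)=\rk(L)$.

Let $u_T(S)$ and $\bar u_T(S)$ be the indicators of the conditions $T\subseteq S$ and $T\cap S=\varnothing$, respectively. Each of these two families is a basis, and $\bar u_T=\sum_{R\subseteq T}(-1)^{|R|}u_R$. Thus, if $f=\sum_Ty(T)\,\bar u_T$, then $f=\sum_T(J^{\top}y)(T)\,u_T$. We also have
$$
E[\bar u_T(C\cup S)]=\beta(T)\,\bar u_T(S)\qquad\mbox{and}\qquad E[u_T(C\setminus S)]=\alpha(T)\,\bar u_T(S)\, .
$$
Using the first expansion for $f(C\cup S)$ and the second for $f(C\setminus S)$, we obtain
$$
\Psi_w(f,\,\cdot\,) ~=~ \sum_{T\subseteq N}\alpha(T)\,(L^{\top}y)(T)\,\bar u_T\, ,
$$
whence $\rk(\Psi_w)=\rk(L^{\top})$.
\end{proof}

Recall that the \emph{width} of a family of sets is the largest size of an antichain in it.

\begin{theorem}\label{thm:nondeg}
For every weight $w$, we have
$$
1+\mathrm{width}(\cE) ~\leqslant~ \dim\ker(\Phi_w) ~=~ \dim\ker(\Psi_w) ~\leqslant~ 1+|\cE|\, .
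$$
In particular, each of $\Phi_w$ and $\Psi_w$ is nondegenerate if and only if no nonempty even coalition is balanced.
\end{theorem}

\begin{proof}
The matrix of $L$ is triangular with respect to inclusion. Its diagonal entry $d(S)-(-1)^{|S|}$ vanishes exactly when $S\in\cE\cup\{\varnothing\}$. This gives the upper bound.

Let $\mathcal{B}\subseteq\cE$ be an antichain and let $\mathcal{V}$ be the family of all supersets of its members. If $x$ is supported on $\mathcal{V}$, then so is $Lx$. Moreover, $Lx$ vanishes on $\mathcal{B}$, because the members of $\mathcal{B}$ are minimal in $\mathcal{V}$ and have zero diagonal entries. Hence $\ker(L)$ contains $|\mathcal{B}|$ independent vectors supported on $\mathcal{V}$. They all vanish at $\varnothing$, whereas $\alpha\in\ker(L)$ does not.
\end{proof}

Thus the degenerate weights lie on $2^{n-1}-1$ explicit hyperplanes. For all the other weights, (\ref{eq:PhiL}) provides the reconstruction. Starting from $x(\varnothing)=E[f(C)]$, we compute
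$$
x(S) ~=~ \frac{\beta(S)\,\Phi_w(f,S)+\sum_{T\subsetneq S}(-1)^{|T|}\,x(T)}{d(S)-(-1)^{|S|}}\, ,\qquad S\neq\varnothing\, ,
$$
and then $f(T)=w(T)^{-1}\sum_{S\supseteq T}(-1)^{|S|-|T|}\,x(S)$.

We now turn to the other extreme.

\begin{theorem}\label{thm:maxdeg}
Let $n\geqslant 3$. For every weight $w$, the following assertions are equivalent.
\begin{enumerate}
\item[(i)] The common rank of $\Phi_w$ and $\Psi_w$ is $2^{n-1}$.
\item[(ii)] Every proper subset of $N$ is balanced.
\item[(iii)] There is $c\in\R$ such that $w(T)-w(T^c)=c\,(-1)^{|T|}$ for every $T\subseteq N$.
\end{enumerate}
If they hold, then $\ker(\Psi_w)=\{f:f^c=f\}$, and $\ker(\Phi_w)$ consists of the functions $f$ for which $w\cdot(f-f(\varnothing))$ is invariant under complementation.
\end{theorem}

\begin{proof}
By (\ref{eq:cond}), $\Phi_w$ is the contrast index with $a_T^S=w(T^c)/\alpha(S)$ and $b_T^S=w(T)/\beta(S)$. Put $\xi_T=w(T)/(\lambda_T\,w(T^c))$. By Theorem~\ref{thm:contrast}, (i) holds if and only if there are positive numbers $\xi_T$ such that $\xi_T\,\xi_{T^c}=1$ and $d(S)=\xi_T$ for all disjoint $S,T\in\cP$. These equations give $\xi_T=d(S)=\xi_{S^c}=1/\xi_S$. By Lemma~\ref{lem:triangle}, they hold only if $\xi=1$ and $d=1$ on $\cP$. Conversely, if $d=1$ on $\cP$, they hold with $\xi=1$. Thus (i) and (ii) are equivalent, and $\lambda_T=w(T)/w(T^c)$ yields the kernel of $\Phi_w$. The kernel of $\Psi_w$ is given by Theorem~\ref{thm:gv}.

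Finally, $\alpha-\beta=\widehat{w-w^c}$ by (\ref{eq:J}). By M\"obius inversion, this function is supported on $\{N\}$ if and only if (iii) holds.
\end{proof}

For even $n$, replacing $T$ with $T^c$ in (iii) gives $c=0$, so the condition is simply $w^c=w$. For odd $n$, there are also asymmetric solutions, such as $w(T)=2^{-n}+\varepsilon(-1)^{|T|}$ with $0<\varepsilon<2^{-n}$.

Formula (\ref{eq:MM}) says that the upper bound in Theorem~\ref{thm:nondeg} is attained under independence. The next example shows that this formula does not extend to all weights.

\begin{example}
Let $n=4$, let $v_K(T)=(-1)^{|K\setminus T|}$, and take
$$
w ~=~ \tfrac1{16}\big(1+\tfrac14\,v_{\{1,2,3\}}-\tfrac14\,v_{\{1,2,4\}}\big)\, .
$$
The only unbalanced coalitions are $\{1,2,3\}$ and $\{1,2,4\}$. Hence $|\cE|=7$ and $\mathrm{width}(\cE)=6$. By Theorem~\ref{thm:maxdeg}, the kernel has dimension less than $8$. Its dimension is therefore $7$, the lower bound in Theorem~\ref{thm:nondeg}.
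\end{example}

\section{Behavior of the rank near its minimum}\label{sec:4}

In this section we study the excess
$$
\rho(w) ~=~ \rk(\Phi_w)-2^{n-1} ~=~ \rk(\Psi_w)-2^{n-1}.
$$
We say that the marginal of $w$ on $K\subseteq N$ is \emph{symmetric} if $C\cap K$ and $K\setminus C$ have the same distribution. By M\"obius inversion, this holds if and only if every subset of $K$ is balanced. For $n\geqslant 3$, Theorem~\ref{thm:maxdeg} shows that an asymmetric marginal on $k<n$ variables forces $\rho(w)\geqslant 1$. To obtain the true order of magnitude, we need two lemmas.

\begin{lemma}\label{lem:local}
We have $\rho(w)\leqslant|\cU|$. Moreover, for any distinct $i,j,l\in N$,
$$
\rho(w) ~\geqslant~ |\{S\in\cU: i\in S,~j\notin S,~l\notin S\}|\, .
$$
\end{lemma}

\begin{proof}
The matrices $L$ and $I-J$ differ in exactly $|\cU|$ diagonal entries, which gives the first inequality.

For $A\subsetneq B$, let $L[A,B]$ be the principal submatrix of $L$ indexed by the sets between $A$ and $B$. It is triangular and its diagonal entries at odd sets are nonzero, so its rank is at least half its order. Put $Q=\{i,j,l\}$. The matrix $L$ is block triangular with the $2^{n-3}$ diagonal blocks $L[A,A\cup Q]$ $(A\subseteq Q^c)$, each of rank at least $4$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. It therefore suffices to show that $A\cup\{i\}$ is balanced whenever $L[A,A\cup Q]$ has rank $4$.

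If $A$ is odd, then $A\cup\{i\}$ is even. Were it unbalanced, the block would have five nonzero diagonal entries and thus rank at least $5$.

Suppose that $A$ is even, and write $d_i=d(A\cup\{i\})$, and similarly $d_j$ and $d_l$. The block is itself block triangular, with diagonal blocks $L[A,A\cup\{i,j\}]$ and $L[A\cup\{l\},A\cup Q]$. Both have rank at least $2$, hence exactly $2$. In the first one, the minor obtained by deleting the row $A$ and the column $A\cup\{i,j\}$ is
$$
\det\begin{pmatrix}-1&1+d_i&0\\ -1&0&1+d_j\\ -1&1&1\end{pmatrix} ~=~ 1-d_id_j\, .
$$
Thus $d_id_j=1$. Likewise, $d_id_l=d_jd_l=1$, and so $d_i=1$.
\end{proof}

The proof of the second lemma selects a maximal term of a polynomial, an idea used for sparse polynomials by Karpinski and Luby \cite{KarLub93}.

\begin{lemma}\label{lem:union}
Every coalition that contains an unbalanced coalition is the union of two, possibly equal, unbalanced coalitions.
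\end{lemma}

\begin{proof}
The function $\delta=\alpha-\beta$ has support $\cU$ and satisfies $J\delta=-\delta$. Let $X$ be the given coalition and let $T$ be maximal among its unbalanced subsets. Then
\begin{align*}
\sum_{R\subseteq T}(-1)^{|R|}\,(J\delta)\big((X\setminus T)\cup R\big) ~&=~ \sum_{Y\subseteq X}(-1)^{|Y|}\,\delta(Y)\sum_{R:\,Y\cap T\subseteq R\subseteq T}(-1)^{|R|}\\
&=~ \sum_{Y:\,T\subseteq Y\subseteq X}(-1)^{|Y|+|T|}\,\delta(Y) ~=~ \delta(T) ~\neq~ 0\, .
\end{align*}
Hence some set $S=(X\setminus T)\cup R$ is unbalanced, and $X=S\cup T$.
\end{proof}

\begin{theorem}\label{thm:gap}
Let $n\geqslant 3$ and $1\leqslant k\leqslant n-1$. Every weight $w$ with an asymmetric marginal on $k$ variables satisfies
$$
\rho(w) ~>~ \tfrac19\;2^{(n-k)/2}.
$$
Moreover, there is such a weight with $\rho(w)<3\cdot 2^{(n-k)/2}$.
\end{theorem}

\begin{proof}
Write $\rho=\rho(w)$ and suppose that the marginal on $K$ is asymmetric, where $|K|=k$. Then $\rho\geqslant 1$ by Theorem~\ref{thm:maxdeg}, which settles the case $n-k\leqslant 6$. Otherwise, choose distinct $j,l\notin K$ and set
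$$
M=N\setminus(K\cup\{j,l\})\, ,\qquad \cH=\{S\cap M: S\in\cU,~j\notin S,~l\notin S\}\, .
$$
Let $m=|M|=n-k-2$ and $t=|\cH|$. By Lemma~\ref{lem:local}, each element of $M$ lies in at most $\rho$ members of $\cH$. By Lemma~\ref{lem:union} applied to $K\cup Y$, each $Y\subseteq M$ is the union of two members of $\cH$. Counting all the subsets of $M$, and then those containing a given element, we obtain
\begin{equation}\label{eq:count}
t^2\geqslant 2^m\qquad\mbox{and}\qquad \rho\,t\geqslant 2^{m-1}.
\end{equation}

Suppose that $\rho\leqslant t/10$. Then the mean size of the members of $\cH$ is at most $m/10$, and the arithmetic--geometric mean inequality gives
$$
t\;9^{-m/10} ~\leqslant~ \sum_{Y\in\cH}9^{-|Y|} ~\leqslant~ (10/9)^m.
$$
Thus $t\leqslant(10^{10}/9^9)^{m/10}<32^{m/10}=2^{m/2}$, which contradicts (\ref{eq:count}). Therefore $\rho>t/10$, and (\ref{eq:count}) yields $\rho^2>2^{m-1}/10=2^{n-k}/80$. This proves the lower bound.

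For the second assertion, let $k'$ be the odd number in $\{k-1,k\}$. Partition $N$ into sets $K,A,B$ with $|K|=k'$ and $|A|=\lfloor(n-k')/2\rfloor$. Note that $A\neq B$ since $k'<n$. Define $h(T)=(-1)^{|K\setminus T|}$ if $T\setminus K\in\{A,B\}$, and $h(T)=0$ otherwise. Since $k'$ is odd, we have $h^c=-h$. Hence $w=2^{-n}+2^{-n-1}h$ is a weight, and $\alpha-\beta=2^{-n}\,\widehat h$. Summing first over $T\cap K$, we see that $\widehat h(S)=0$ unless $S\supseteq K$. If $S\supseteq K$, then $\widehat h(S)$ is the number of sets among $A$ and $B$ that contain $S\setminus K$. In particular $K$ is unbalanced, so the marginal on any $k$ variables including $K$ is asymmetric. By Lemma~\ref{lem:local},
$$
\rho(w) ~\leqslant~ |\cU| ~=~ 2^{|A|}+2^{|B|}-1 ~<~ 3\cdot 2^{(n-k'-1)/2} ~\leqslant~ 3\cdot 2^{(n-k)/2}.\qedhere
$$
\end{proof}

\begin{remark}
For $k=1$, the least excess caused by a biased variable is of order $2^{n/2}$. Such a small excess requires dependence: for $n\geqslant 9$, every nonuniform product weight has $\rho\geqslant 2^{n-2}$. Indeed, (\ref{eq:MM}) counts the even sets over which the numbers $\log(p_i/(1-p_i))$ sum to zero. If none of these numbers is zero, Erd\H{o}s's bound \cite{Erd45} gives at most $\binom{n}{\lfloor n/2\rfloor}\leqslant 2^{n-2}$ such sets. Otherwise $p_i\neq\frac12=p_j$ for some $i$ and $j$, and at most one of the even sets $S$ and $S\triangle\{i,j\}$ is counted.
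\end{remark}

\section{Application and final remarks}\label{sec:5}

We conclude with an application in cooperative game theory and with some comments on the scope of our results.

\subsection{Generalized values obtained from semivalues}

Let $\mu$ be a Borel probability measure on $[0,1]$ that gives positive mass to $\left]0,1\right[$. For every $n$, it defines the weight
$$
w_n(T) ~=~ \int_0^1p^{|T|}(1-p)^{n-|T|}\,d\mu(p)\, .
$$
The index $\Psi_{w_n}$ is the $\mu$-average of the indexes $\Phi_{\mathrm{B},(p,\ldots,p)}$. Equivalently, it merges $S$ into a single player and applies the semivalue \cite{DubNeyWeb81} defined by $\mu$ (see \cite{KepSki25,MarKojFuj07}). Set
$$
\kappa_n=\dim\ker(\Psi_{w_n})=\dim\ker(\Phi_{w_n})
$$
and
$$
Z=\Big\{k\in\{2,4,6,\ldots\}:\int_0^1\big(p^k-(1-p)^k\big)\,d\mu(p)=0\Big\}\, .
$$
The family $\cE$ consists of the coalitions whose size is in $Z$, so Theorem~\ref{thm:nondeg} gives
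\begin{equation}\label{eq:Z}
\kappa_n ~\leqslant~ 1+\sum_{k\in Z}\binom nk\, .
\end{equation}
It also shows that $\kappa_n=1$ for every $n$ if and only if $Z=\varnothing$.

We call $\mu$ \emph{symmetric} if it is invariant under $p\mapsto 1-p$. The following dichotomy concerns the lost proportion $\kappa_n/2^n$.

\begin{theorem}\label{thm:semi}
If $\mu$ is symmetric, then $\kappa_n/2^n=\frac12$ and $\ker(\Psi_{w_n})=\{f:f^c=f\}$ for every $n$. If $\mu$ is not symmetric, then
$$
\sum_{n\geqslant 1}\frac1n\,\frac{\kappa_n}{2^n} ~<~ \infty\, .
$$
\end{theorem}

\begin{proof}
If $\mu$ is symmetric, then $\Psi_{w_n}$ is self-dual and Theorem~\ref{thm:gv} applies. Otherwise, the difference between $\mu$ and its reflection is a nonzero signed measure that annihilates $1$ and every $p^k$ with $k\in Z$. By M\"untz's theorem \cite[{\S}4.2]{BorErd95}, these functions span a dense subspace of $C[0,1]$ if $\sum_{k\in Z}1/k=\infty$. Hence this sum is finite. For every $k\geqslant 1$ we have
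$$
\sum_{n\geqslant k}\frac{1}{n\,2^n}\binom nk ~=~ \frac1k\,\sum_{n\geqslant k}\binom{n-1}{k-1}2^{-n} ~=~ \frac1k\, .
$$
By (\ref{eq:Z}), the series in the statement is therefore at most $\log 2+\sum_{k\in Z}1/k$.
\end{proof}

The convergence of this series cannot be replaced with the convergence of $\kappa_n/2^n$ to zero, as the next result shows. We defer its proof to Appendix~\ref{sec:app}.

\begin{proposition}\label{prop:limsup}
There is an absolutely continuous probability measure $\mu$ which is not symmetric and for which $\limsup_{n\to\infty}\kappa_n/2^n=\frac12$.
\end{proposition}

For the Beta distributions the answer is complete.

\begin{corollary}
Let $\mu$ have density proportional to $p^{r-1}(1-p)^{s-1}$, where $r,s>0$. If $r\neq s$, then $\Psi_{w_n}$ is nondegenerate for every $n$. If $r=s$, its kernel is $\{f:f^c=f\}$. In particular, the Shapley generalized value $(r=s=1)$ determines $f-f^c$ and nothing more.
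\end{corollary}

\begin{proof}
For $|S|=k\geqslant 1$ we have $d(S)=\prod_{i=0}^{k-1}(s+i)/(r+i)$, which differs from $1$ if $r\neq s$. The result follows from Theorems~\ref{thm:nondeg} and \ref{thm:semi}.
\end{proof}

\subsection{On the assumptions and the constants}

The assumption $n\geqslant 3$ in Theorems~\ref{thm:gv}, \ref{thm:maxdeg}, and \ref{thm:gap} is necessary. For $n=2$, every product weight with $p_1+p_2=1$ has minimal rank, as (\ref{eq:MM}) shows. Theorem~\ref{thm:zero} shows that positivity cannot be dropped from Theorem~\ref{thm:gv}.

Theorems~\ref{thm:zero} and \ref{thm:gap} determine the corresponding minima only up to absolute constants, and we leave their exact values open. For Theorem~\ref{thm:zero}, the example in the proof suggests the value $2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}-2$.

\appendix
\section{Proof of Proposition~\ref{prop:limsup}}\label{sec:app}

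We work in $L^2[0,1]$. We use M\"untz's distance formula \cite[{\S}4.2]{BorErd95}: if $\Lambda$ is a finite set of nonnegative integers and $k\notin\Lambda$ is another such integer, then
\begin{equation}\label{eq:muntz}
\dist\big(p^k,\mathrm{span}\{p^l:l\in\Lambda\}\big) ~=~ \frac{1}{\sqrt{2k+1}}\,\prod_{l\in\Lambda}\frac{|k-l|}{k+l+1}\, .
\end{equation}
The first step below is a simple form of the coefficient estimate of Clarkson and Erd\H{o}s \cite{ClaErd43}.

\begin{proof}[Proof of Proposition~\ref{prop:limsup}]
For $m\geqslant 8$, let $B_m$ be the set of integers $k$ with $|k-m|\leqslant m^{2/3}$. Then $B_m\subseteq[m/2,2m]$ and $|B_m|\leqslant 3m^{2/3}$. Let $P_m$ be the orthogonal projection onto
$$
H_m ~=~ \mathrm{span}\{p^k-(1-p)^k:k\in B_m\}\, .
$$
We first show that $\|P_my\|\to 0$ for every $y\in L^2[0,1]$.

Let $h=\sum_{k\in B_m}c_kp^k$. By (\ref{eq:muntz}), we have $|c_k|\leqslant(4m+1)^{|B_m|}\|h\|$. Hence, for every fixed $c\in\left[\frac12,1\right[$,
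$$
\sup_{[0,c]}|h| ~\leqslant~ \varepsilon_m(c)\,\|h\|\, ,\qquad\mbox{where}\quad\varepsilon_m(c)=|B_m|\,(4m+1)^{|B_m|}\,c^{m/2}\to 0\, .
$$
Every element of $H_m$ has the form $e(p)=h(p)-h(1-p)$ for such an $h$. For large $m$,
$$
\|e\| ~\geqslant~ \|h\|_{L^2[1/2,1]}-\|h\|_{L^2[0,1/2]} ~\geqslant~ \big(1-2\varepsilon_m(\tfrac12)\big)\,\|h\| ~\geqslant~ \tfrac12\,\|h\|\, .
$$
Thus $|e|\leqslant 4\varepsilon_m(c)\|e\|$ on $[1-c,c]$, and the Cauchy--Schwarz inequality gives
$$
\|P_my\| ~\leqslant~ 4\varepsilon_m(c)\,\|y\|+\|y\|_{L^2([0,1]\setminus[1-c,c])}\, .
$$
Letting $m\to\infty$ and then $c\to 1$, we obtain $\|P_my\|\to 0$.

Let $g(p)=2p-1$ and $F_0=\{0\}$. We now choose $m_1<m_2<\cdots$ so that the spaces $F_j=H_{m_1}+\cdots+H_{m_j}$ satisfy $\dist(g,F_j)>\|g\|/2$. Suppose that $F_j$ has been constructed. The norm $\eta_m$ of the restriction of $P_m$ to the finite-dimensional space $\R g+F_j$ tends to zero. For $y\in g+F_j$ and $e\in H_m$, we have
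$$
\|y-e\|^2 ~\geqslant~ \|y\|^2-\|P_my\|^2 ~\geqslant~ (1-\eta_m^2)\,\dist(g,F_j)^2,
$$
so any sufficiently large $m$ can be taken as $m_{j+1}$.

Let $\varphi$ be the component of $g$ orthogonal to the closure of $\bigcup_jF_j$. Then $\varphi\neq 0$. Since $g$ and all the elements of the spaces $F_j$ change sign under $p\mapsto 1-p$, so does $\varphi$. Let $\mu$ have density proportional to $\varphi_+=\max(\varphi,0)$. We have $\varphi_+(p)-\varphi_+(1-p)=\varphi(p)$ almost everywhere, so $\mu$ is not symmetric. For $k\in B_{m_j}$,
$$
\int_0^1\big(p^k-(1-p)^k\big)\,\varphi_+(p)\,dp ~=~ \frac12\int_0^1\big(p^k-(1-p)^k\big)\,\varphi(p)\,dp ~=~ 0\, .
$$
Hence, for $n=2m_j$, every coalition whose size is in $B_{m_j}$ is balanced. By Chebyshev's inequality for the binomial distribution, $|\cU|\leqslant 2^{n-1}m_j^{-1/3}$. Lemma~\ref{lem:local} then gives
$$
\kappa_n ~=~ 2^{n-1}-\rho(w_n) ~\geqslant~ 2^{n-1}\big(1-m_j^{-1/3}\big)\, .
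$$
Since $\kappa_n\leqslant 2^{n-1}$ for every $n$, the result follows.
\end{proof}

\end{document}
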